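# NONSTATIONARY CLUSTER POINTS OF HYBRID CONJUGATE GRADIENT METHODS ON POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Global convergence theorems for conjugate gradient methods usually conclude that $\liminf\|g_k\|=0$. We show that for several standard methods the lower limit cannot be replaced by a limit, even for polynomials. Suppose that the Wolfe constants satisfy $8\mu<1+\sigma$. Then there are a polynomial in three variables with bounded level sets and a sequence of standard Wolfe steps for which the hybrid method of Koontse and Kaelo has exactly four cluster points, two of them nonstationary. The same holds for the Fletcher–Reeves and Dai–Yuan methods and for three classical hybrids. The steps can be taken to satisfy the strong Wolfe conditions if $\sigma>3/5$, and for Fletcher–Reeves and two of its hybrids if $\sigma>1/3$. Conversely, if $8\mu>1+\sigma$, the Koontse–Kaelo iterates converge on every $C^5$ function with a bounded level set, provided that each stationary cluster point is nondegenerate or is a minimizer with quartic growth. The example satisfies this proviso, so the threshold is sharp for that class.

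**KEYWORDS:** hybrid conjugate gradient, Wolfe line search, convergence of iterates, polynomial counterexample.

**AMS Subject Classification:** 90C30, 90C26, 65K05

## 1. INTRODUCTION

Consider the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is smooth. With $g_k=\nabla f(x_k)$, a conjugate gradient (CG) method takes steps

$$x_{k+1}=x_k+\alpha_kd_k\tag{1.2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.3}$$

For constants $0<\mu<\sigma<1$, the standard Wolfe conditions on $\alpha_k>0$ are

$$f(x_{k+1})\le f(x_k)+\mu\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

The strong Wolfe conditions also require $g_{k+1}^Td_k\le-\sigma g_k^Td_k$. The Fletcher–Reeves, Polak–Ribière–Polyak, Dai–Yuan and Hestenes–Stiefel coefficients are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},$$

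$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}.$$

Al-Baali [2] proved global convergence of the FR method under the strong Wolfe conditions with $\sigma<1/2$. Gilbert and Nocedal [8] extended this to all $|\beta_k|\le\beta_k^{FR}$. Dai and Yuan [5, 6] and Koontse and Kaelo [10] gave methods for which (1.4) suffices. Each of these theorems concludes that

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.5}$$

For analytic functions one expects much more. Using the Łojasiewicz inequality, Absil, Mahony and Andrews [1] showed that bounded Wolfe iterates converge to a single stationary point if the angles between $d_k$ and $-g_k$ stay away from $\pi/2$. The CG theorems above provide no such angle condition. The question is whether their conclusion can nevertheless be strengthened when $f$ is analytic.

The closest counterexamples that we know of concern methods for which (1.5) itself fails. Powell [15] made the PRP method cycle. For BFGS, Dai [4] found a polynomial example that is unbounded below, and Mascarenhas [12] found an example with bounded level sets by Whitney extension. Diao [7] recently treated BFGS and HS for all Wolfe constants, with a $C^\infty$ function and unbounded iterates.

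In this paper we answer the question in the negative for six globally convergent methods. If $8\mu<1+\sigma$, suitable standard Wolfe steps produce nonstationary cluster points on a polynomial with bounded level sets (Theorem 4.4). This range contains every pair of Wolfe constants with $\mu\le1/8$. For the method of [10] we also prove a converse. If $8\mu>1+\sigma$, its iterates converge on $C^5$ functions with a bounded level set, provided that the stationary cluster points are nondegenerate or are minimizers with quartic growth (Theorem 3.3). Thus the descent property of this method is independent of the line search, but the convergence of its iterates is not.

Section 2 describes the methods. Section 3 proves the convergence theorem, Section 4 constructs the polynomial, and Section 5 lists what remains open.

## 2. THE HYBRID ALGORITHMS

Hybrid methods truncate the PRP or HS coefficient so that the convergence theory of FR or DY applies. The rules of Touati-Ahmed and Storey [16] (in the form given in [9]), Gilbert and Nocedal [8], and Dai and Yuan [6] use (1.3) with

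$$\beta_k^{TS}=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\},\qquad \beta_k^{GN}=\max\{-\beta_k^{FR},\min\{\beta_k^{PRP},\beta_k^{FR}\}\},$$

$$\beta_k^{HS\text{-}DY}=\max\{-c\beta_k^{DY},\min\{\beta_k^{HS},\beta_k^{DY}\}\},\qquad 0\le c\le\tfrac{1-\sigma}{1+\sigma}.$$

Koontse and Kaelo [10] take $c\in[0,\frac13]$ and

$$\beta_k^*=\max\{\min\{-c\beta_k^{PRP},\beta_k^{FR}\},\min\{\beta_k^{FR},\beta_k^{PRP}\}\},\tag{2.1}$$

$$d_k=-\Big(1+\beta_k^*\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_k^*d_{k-1}.\tag{2.2}$$

Directions of this type also appear in [3, 17]. Note that $0\le\beta_k^*\le\min\{\beta_k^{FR},|\beta_k^{PRP}|\}$.

**Algorithm 2.1.** The Koontse–Kaelo method with Wolfe steps.

**Step 1.** Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

**Step 2.** If $g_k=0$, stop. Otherwise choose any $\alpha_k>0$ satisfying (1.4) and apply (1.2).

**Step 3.** Increase $k$ by one. If $g_k\ne0$, form $d_k$ from (2.1) and (2.2). Return to Step 2.

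When consecutive gradients make an obtuse angle, these methods reduce to two recurrences. For $\tau\in\{0,1\}$, let $u_0=g_0/\|g_0\|^2$ and

$$x_{k+1}=x_k-a_ku_k,\qquad u_k=u_{k-1}+\lambda_kg_k,\qquad \lambda_k=\frac{1-\tau\rho_k}{\|g_k\|^2},\qquad \rho_k=g_k^Tu_{k-1}.\tag{2.3}$$

For $\tau=1$ this is the projection update that is also used in [13]. With $q_k=g_k^Tu_k$ we have

$$\|u_k\|^2-\|u_{k-1}\|^2=\lambda_k(\rho_k+q_k).\tag{2.4}$$

Call step $k$ *admissible* if $a_k>0$, $q_k>0$, $g_{k+1}\neq0$ and

$$f(x_k)-f(x_{k+1})\ge\mu a_kq_k,\qquad \rho_{k+1}\le\sigma q_k,\qquad g_{k+1}^Tg_k\le0.\tag{2.5}$$

**Lemma 2.2.** *Suppose that all steps of (2.3) are admissible. If $\tau=0$, then $\{x_k\}$ is a run of the FR, TS and GN methods with standard Wolfe steps. If $\tau=1$, it is such a run of the DY and HS-DY methods and of Algorithm 2.1. The strong Wolfe conditions hold if also $\rho_{k+1}\ge-\sigma q_k$ for all $k$.*

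*Proof.* For $\tau=0$, the vectors $d_k=-\|g_k\|^2u_k$ satisfy (1.3) with $\beta_k^{FR}$. For $\tau=1$, they satisfy (2.2) with $\beta_k^{FR}$ in place of $\beta_k^*$. Since $g_k^Tg_{k-1}\le0$, we have $\beta_k^{PRP}\ge\beta_k^{FR}$, and so $\beta_k^{TS}=\beta_k^{GN}=\beta_k^*=\beta_k^{FR}$.

For $\tau=1$ we also have $q_k=1$ and $\lambda_k>0$. Put $\lambda_0=\|g_0\|^{-2}$. The vectors $d_k=-u_k/\lambda_k$ satisfy (1.3) with coefficient $\lambda_{k-1}/\lambda_k=\beta_k^{DY}$, and $\beta_k^{HS}\ge\beta_k^{DY}>0$.

In every case $d_k$ is a positive multiple of $-u_k$, so the stated inequalities are the Wolfe conditions. □

## 3. CONVERGENCE ANALYSIS

In this section $\{x_k\}$ is an infinite run of Algorithm 2.1. We call $z$ a *minimizer with quartic growth* if $f(x)\ge f(z)+c_0\|x-z\|^4$ near $z$ for some $c_0>0$.

**Assumptions**

(i) $f$ is of class $C^5$, and $\{x:f(x)\le f(x_0)\}$ is bounded.

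(ii) Every stationary cluster point of $\{x_k\}$ has a nonsingular Hessian or is a minimizer with quartic growth.

Let $L$ be a Lipschitz constant of $\nabla f$ on the level set. Put

$$h_k=f(x_k)-\lim_jf(x_j)>0,\qquad \Delta_k=h_k-h_{k+1},\qquad r_k=\beta_k^*/\beta_k^{FR}\in[0,1],$$

$$u_k=-d_k/\|g_k\|^2,\qquad U_k=\|u_k\|,\qquad a_k=\alpha_k\|g_k\|^2,\qquad \rho_k=g_k^Tu_{k-1}.$$

The letter $C$ denotes constants independent of $k$. The last assertion of the next lemma is [10, Theorem 3.3]. It is stated there for any line search, but its proof uses (1.4).

**Lemma 3.1.** *Under Assumption (i), $u_k=r_ku_{k-1}+\lambda_kg_k$, where $\lambda_k=(1-r_k\rho_k)/\|g_k\|^2>0$ and $\rho_k\le\sigma$. Moreover,*

$$U_k^2=r_k^2U_{k-1}^2+\lambda_k(1+r_k\rho_k)\le r_k^2U_{k-1}^2+\|g_k\|^{-2},\tag{3.1}$$

$$a_k\le\Delta_k/\mu,\qquad r_{k+1}\|g_{k+1}\|\le L\Delta_kU_k/\mu,\tag{3.2}$$

*and (1.5) holds.*

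*Proof.* Dividing (2.2) by $-\|g_k\|^2$ gives the recurrence, and hence $g_k^Tu_k=1$ and (3.1). The conditions (1.4) become $\Delta_k\ge\mu a_k$ and $\rho_{k+1}\le\sigma$. From $\beta^*_{k+1}\le|\beta^{PRP}_{k+1}|$ we get

$$r_{k+1}\|g_{k+1}\|\le\|g_{k+1}-g_k\|\le La_kU_k.$$

Finally, $1-\sigma\le(g_k-g_{k+1})^Tu_k\le La_kU_k^2$, so $\sum U_k^{-2}<\infty$. If (1.5) failed, (3.1) would give $U_k^2\le C(k+1)$, a contradiction. □

**Lemma 3.2.** *Let $z$ be a minimizer with quartic growth of a $C^5$ function $f$. For $x$ near $z$ and $h=f(x)-f(z)$,*

$$|\nabla f(x)^T(x-z)-4h|\le C\big(h^{1/2}\|\nabla f(x)\|+h^{5/4}\big).$$

*Proof.* Take $z=0$ and $w=h^{1/4}$, so that $\|x\|=O(w)$. Write $x=v+\xi$, with $v$ in the kernel of $\nabla^2f(0)$ and $\xi$ orthogonal to it. The cubic Taylor term vanishes on the kernel because $0$ is a minimizer. Hence

$$h=\tfrac12\xi^T\nabla^2f(0)\xi+O(\|\xi\|w^2+w^4),$$

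which gives $\|\xi\|=O(w^2)$.

A monomial of degree $i$ in $v$ and $j$ in $\xi$ is therefore $O(w^{i+2j})$, and the operator $(v+2\xi)^T\nabla$ multiplies it by $i+2j$. Every nonconstant monomial in the Taylor polynomial of order four has $i+2j\ge4$. Thus $\nabla f(x)^T(x+\xi)=4h+O(w^5)$, and the result follows. □

**Theorem 3.3.** *Suppose that Assumptions (i) and (ii) hold and that $8\mu>1+\sigma$. Then $\sum\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point.*

*Proof.* Choose $\kappa\in(\frac34,1)$ and $\delta\in(0,1)$ with

$$\omega:=\frac{1+\sigma}{1-\delta}<8\mu\kappa.$$

We show that $X_k=h_k^\kappa U_k$ is bounded. To do so we correct $U_k^2$ by a position–momentum term, as in the virial identity of mechanics.

The set $Z$ of stationary cluster points is compact, and it is nonempty by Lemma 3.1. Since $f$ is constant on $Z$, Assumption (ii) makes its points isolated, so $Z$ is finite. Choose $R$ such that $\|x-z\|\le R(f(x)-f(z))^{1/4}$ near each minimizer with quartic growth $z\in Z$. Let $\pi(x)$ be a point of $Z$ nearest to $x$, and let $\Pi_h$ be the projection onto the ball of radius $Rh^{1/4}$ about $0$. Define

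$$V(x,h)=\frac{\Pi_h(x-\pi(x))}{4h},\qquad V_k=V(x_k,h_k).$$

For $h/2\le h'\le h$ we have

$$\|V(x,h)\|\le Ch^{-3/4},\qquad \|V(x,h)-V(x,h')\|\le C(h-h')h^{-7/4}.\tag{3.3}$$

The map $\Pi_h$ is $1$-Lipschitz and is the gradient of an increasing radial function $\psi$. Hence $\min_{z\in Z}\psi(x-z)-\frac12\|x\|^2$ is concave, with supergradient $4hV(x,h)-x$ at $x$. Monotonicity of supergradients gives

$$(x-x')^T\big(V(x,h)-V(x',h)\big)\le\frac{\|x-x'\|^2}{4h}.\tag{3.4}$$

For large $k$, at least one of the following holds:

(a) $g_k^TV_k\ge1-\delta$;

(b) $h_k\le C\|g_k\|^2$ and $|g_k^TV_k|\le C\|g_k\|^2/h_k$.

Indeed, near a minimizer with quartic growth, Lemma 3.2 gives $|g_k^TV_k-1|\le C(\|g_k\|h_k^{-1/2}+h_k^{1/4})$. This yields (a) if $\|g_k\|h_k^{-1/2}$ is below a small constant, and (b) otherwise. Near a nondegenerate $z\in Z$, (b) follows from $\|x_k-z\|\le C\|g_k\|$ and $h_k\le C\|x_k-z\|^2$. At the remaining iterates $\|g_k\|$ is bounded away from zero, and (b) holds again. In both alternatives $\|g_k\|^{-1}\le Ch_k^{-3/4}$.

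Now put

$$\Psi_k=h_k^{2\kappa}(U_k^2-\omega u_k^TV_k)=X_k^2+o(1)X_k.$$

We claim that $\Psi_{k+1}\le\max\{2,\Psi_k\}$ for large $k$. We omit the index $k$ and use primes for $k+1$, except that $r,\rho,\lambda$ stand for $r_{k+1},\rho_{k+1},\lambda_{k+1}$. By (3.1),

$$X'^2\le r^2(h'/h)^{2\kappa}X^2+o(1).$$

If $X\le1$, this gives $\Psi'\le2$. If $X>1$ and either $r\le\frac12$ or $h'\le h/2$, it gives $X'^2\le X^2/2+o(1)$, and so $\Psi'\le\Psi$.

There remains the case $X>1$, $r>\frac12$, $h'>h/2$. Here $h^{-3/4}=o(U)$, and $\|g'\|\le C\Delta U$ by (3.2). Lemma 3.1 gives

$$U'^2-\omega u'^TV'=\big(r^2U^2-\omega r\,u^TV'\big)+\lambda\big(1+r\rho-\omega g'^TV'\big).\tag{3.5}$$

Under (a) at index $k+1$, the last term is nonpositive. Under (b), maximizing it over $r\rho$ bounds it by

$$\frac{(1-\omega g'^TV'/2)^2}{\|g'\|^2}\le C\Big(\frac1{\|g'\|^2}+\frac{|g'^TV'|}{\|g'\|}\|V'\|\Big)\le C\|g'\|h^{-7/4}=o(1)\frac{\Delta}{h}U^2.$$

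Since $\|V'\|=o(U)$, the first bracket in (3.5) is at most $U^2-\omega u^TV'$. Since $x-x'=au$, (3.2)–(3.4) give

$$u^T(V-V')\le\frac{aU^2}{4h}+C\Delta Uh^{-7/4}\le\Big(\frac1{4\mu}+o(1)\Big)\frac\Delta hU^2.$$

Because $\omega/(4\mu)<2\kappa$, we obtain

$$\Psi'\le(1-\Delta/h)^{2\kappa}(1+2\kappa\Delta/h)\Psi\le\Psi.$$

This proves the claim, so $X_k$ is bounded. Consequently

$$\sum_k\|x_{k+1}-x_k\|=\sum_ka_kU_k\le C\sum_k\Delta_kh_k^{-\kappa}\le C\int_0^{h_0}h^{-\kappa}\,dh<\infty.$$

The limit is stationary by (1.5). □

The values $\mu=0.3$, $\sigma=0.7$ used in the experiments of [10] satisfy $8\mu>1+\sigma$.

## 4. A POLYNOMIAL COUNTEREXAMPLE

A fixed cycle as in [4, 15] cannot serve here. If $f$ is analytic with a bounded level set, the Łojasiewicz inequality (see [1]) gives $\|g_k\|\ge h_k^\theta/C$ for some $\theta\in(0,1)$. Then (3.1) and (3.2) yield $\sum\|x_{k+1}-x_k\|/\sqrt{k+1}<\infty$. Long steps must therefore become increasingly rare.

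Our iterates spiral around a quartic minimizer in short, nearly tangential steps, the behavior that Powell [14] described for FR. An oscillation in a third, stiff variable keeps consecutive gradients obtuse. By varying the accuracy of the line search around the spiral, we make $\|u_k\|$ grow faster than $1/f(x_k)$. The effect is analogous to Fermi acceleration by a moving wall. Eventually (1.4) permits two long steps, through a nonstationary point to a second minimizer, where the process repeats.

Fix $\tau\in\{0,1\}$ and assume $8\mu<1+\sigma$, so that $\mu<\frac14$. The *strong case* means $\sigma>\frac13$ if $\tau=0$, and $\sigma>\frac35$ if $\tau=1$. In that case we add $\rho_{k+1}\ge-\sigma q_k$ to the definition of an admissible step.

**The parameters.** Let $\eta_0=\max\{2\mu-1,-\sigma\}$ in the strong case, and $\eta_0=2\mu-1$ otherwise. Define

$$E(p)=\frac{1-\tau p}{2-\tau},\qquad \bar p(\eta)=\frac{1+\eta}{2(1-(1-\tau)\eta)}\quad(|\eta|<1).$$

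The function $\bar p$ is increasing, $\bar p(0)=E(\frac12)=\frac12$, and $p=\bar p(\eta)$ solves $(p-E(p))/(p+E(p))=\eta$. We have

$$\bar p(\sigma)\ge\frac{1+\sigma}2>4\mu\ge4\bar p(2\mu-1).$$

Also, $\bar p(\sigma)>4\bar p(-\sigma)$ holds exactly in the strong case. So we can choose $p_\pm$ with

$$\bar p(\eta_0)<p_-<\tfrac12<p_+<\bar p(\sigma),\qquad p_+>4p_-.$$

Since $\int_0^{2\pi}|\sin\phi|\,d\phi=4$, there is a smooth $2\pi$-periodic function $P$ with values in $(p_-,p_+)$ such that

$$P(\pm\tfrac\pi2)=\tfrac12,\qquad P(0)=P(\pi)>\int_0^{2\pi}P(\phi)|\sin\phi|\,d\phi.$$

Let $Q(v)=(v_1^2/\ell^2+v_2^2)^2$. Parametrize the ellipse $\Gamma=\{Q=1\}$ by $(\ell\cos\phi,\sin\phi)$. Its arc length is $ds=J\,d\phi$, where $J^2=\ell^2\sin^2\phi+\cos^2\phi$. Let $\mathbf n$ be its outer unit normal and $\mathbf t$ its clockwise unit tangent. On $\Gamma$,

$$\nabla Q=\gamma\mathbf n,\qquad \mathbf t^T\nabla^2Q\,\mathbf t=\gamma^2\chi,\qquad\text{where }\ \gamma=\frac{4J}\ell,\quad \chi=\frac{\ell^2}{4J^4}.$$

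As $\ell\to\infty$, the measure $ds/\ell$ tends to $|\sin\phi|\,d\phi$. The measure $\chi\,ds/\ell=\ell\,d\phi/(4J^3)$ tends to point masses at $0$ and $\pi$, each of size $\frac14\int_{\mathbb R}(1+t^2)^{-3/2}dt=\frac12$. We may therefore fix $\ell$ so that

$$I:=\oint_\Gamma P(\chi-1)\,ds>0.\tag{4.1}$$

Next fix $\delta\in(0,\frac14)$ so small that

$$\eta_0<\frac{p-b}{p+e}<\sigma\quad\text{whenever }p\in[p_-,p_+],\ \Big|\log\frac b{E(p)}\Big|\le2\delta,\ \Big|\log\frac e{E(p)}\Big|\le2\delta.\tag{4.2}$$

For $p\in[p_-,p_+]$ and $T\in[\frac12,17]$, put $Y=(E(p)T)^{1/2}\chi(\phi)^{1/4}$. Fix $K$ so that $[4/K,K/4]$ contains $[\frac14,6]$ and all values of $Y$. Fix an integer $M\ge2\delta^{-1}\log K$. One more integer $N$, depending only on these choices, is fixed in Lemma 4.3.

**The objective function.** Write $x=(v_1,v_2,\xi)$. For small $\varepsilon>0$, define the isometric involution

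$$\Sigma x=(3-v_1,\ v_2\cos\varepsilon-\xi\sin\varepsilon,\ -v_2\sin\varepsilon-\xi\cos\varepsilon).$$

Let $A=(0,0,0)$, $B=(2,0,0)$, $\hat A=\Sigma A=(3,0,0)$ and $\hat B=\Sigma B=(1,0,0)$. Choose a polynomial $H$ such that both $H$ and $H\circ\Sigma$ have the fourth-order Taylor polynomials

$$Q(v)+\frac{\xi^2}{2\varepsilon^4}\ \text{ at }A,\qquad (v_1-2)^2+v_2+\xi\ \text{ at }B.\tag{4.3}$$

Hermite interpolation in $v_1$, applied to the coefficient of each monomial in $(v_2,\xi)$, gives such an $H$ of degree at most $19$. Set

$$f(x)=H(x)+\big(\|x\|^2+\Lambda(x)\big)\prod_{z\in\{A,B,\hat A,\hat B\}}\|x-z\|^6.\tag{4.4}$$

The affine function $\Lambda$ will be chosen last, with coefficients bounded in terms of $\varepsilon$. All estimates below are uniform over such $\Lambda$.

The leading form of $f$ is $\|x\|^{26}$, so its level sets are bounded. Both $f$ and $f\circ\Sigma$ have the Taylor polynomials (4.3). In particular, $A$ and $\hat A$ are minimizers with quartic growth. Since (2.3) is invariant under isometries, everything proved at $A$ also holds at $\hat A$ in the coordinates $\Sigma x$.

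Constants in $O(\cdot)$ do not depend on $\varepsilon$, while those in $O_\varepsilon(\cdot)$ may. We first take $\varepsilon$ small. We then consider only levels $f=w^4$ with $w$ small in terms of $\varepsilon$, so that each $O_\varepsilon(w)$ term below is $O(\varepsilon^3)$.

**States near $A$.** We work in a neighborhood of $A$ on which quartic growth holds. Write $f=F+\xi^2/(2\varepsilon^4)$, so that $F-Q$ vanishes to order five at $A$. A *state* is an iterate $x$ together with its vector $u$ from (2.3). Let $\nu$ be the third component of $u$, and put

$$h=f(x)=w^4,\qquad U=\|u\|,\qquad T=hU,\qquad S=\xi/\varepsilon^4,$$

$$p=\nabla F(x)^Tu,\qquad e=S\nu,\qquad y=w^3\nu/\varepsilon.$$

Then $g=\nabla F+(0,0,S)$ and $q=p+e$. The functions $\phi,\mathbf n,\mathbf t,\gamma,\chi,P$ are evaluated at the *foot point* $v/Q(v)^{1/4}\in\Gamma$. The *heading* is the direction of the first two components of $-u$. The state is *regular* if $u^T\mathbf t<0$ and

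$$\tfrac12\le T\le17,\qquad p_-\le p\le p_+,\qquad |\log(e/E(p))|\le2\delta,\qquad K^{-1}\le|y|\le K.$$

In a regular state $|S|$ is of exact order $w^3/\varepsilon$. Hence $\xi=O(w^3)$, $Q(v)=w^4+O_\varepsilon(w^5)$, and

$$\nabla F=w^3\big(\gamma\mathbf n+O_\varepsilon(w)\big),\qquad g=S\big((0,0,1)+O(\varepsilon)\big),\qquad u=-U\big(\mathbf t+O_\varepsilon(w)\big).\tag{4.5}$$

The last formula holds because $\nu=O(w^{-3})$, and because $p=O(1)$ forces $u^T\mathbf n=O_\varepsilon(w^{-3})$.

**Lemma 4.1.** *Given a regular state and a number $m$ with $|\log m|\le\delta$, put*

$$b=\frac{1-\tau p}{m+1-\tau},\qquad a=\frac{\varepsilon^4(e+b)}{\nu^2}=\frac{\varepsilon^2w^6(e+b)}{y^2}.$$

*Then the step $x'=x-au$ is admissible. The next state, with $u'=u+\lambda g'$, satisfies*

$$y'=-my+O(\varepsilon),\qquad e'=mb+O(\varepsilon),\qquad \lambda=\frac{\varepsilon^2}{w^6}\Big(\frac{(m+1)y^2}b+O(\varepsilon)\Big),\tag{4.6}$$

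$$p'-p=\varepsilon^2\gamma^2\Big(\frac{(m+1)y^2}b-\frac{(e+b)\chi T^2}{y^2}+O(\varepsilon)\Big),\tag{4.7}$$

$$\log\frac h{h'}=\frac ah\Big(p+\frac{e-b}2+O(\varepsilon)\Big),\qquad \log\frac{U'}U=\frac\lambda{U^2}\Big(p+\frac{(m-1)b}2+O(\varepsilon)\Big).\tag{4.8}$$

*The foot point moves clockwise by $\Delta s=(1+O(\varepsilon))aU/w$, and the heading turns clockwise by $(1+O(\varepsilon))\lambda w^3\gamma/U$. Both amounts are of exact order $\varepsilon^2w$.*

*Proof.* The choice of $a$ gives $S'\nu=-b$. The step has length $aU=O(\varepsilon^2w^2)$, and along it $u^T\nabla^2F\,u=U^2w^2(\gamma^2\chi+O_\varepsilon(w))$ by (4.5). Therefore

$$\tilde p:=\nabla F(x')^Tu=p-\varepsilon^2\gamma^2\Big(\frac{(e+b)\chi T^2}{y^2}+O(\varepsilon)\Big),\qquad \rho'=\tilde p-b.$$

The function $F$ decreases by $a(p+O(\varepsilon))$, and the term $\xi^2/(2\varepsilon^4)$ decreases by exactly $a(e-b)/2$. This proves the first part of (4.8). With $\eta=(p-b)/(p+e)$, it also gives

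$$\frac{\rho'}q=\eta+O(\varepsilon),\qquad \frac{h-h'}{aq}=\frac{1+\eta}2+O(\varepsilon).$$

The ratio $b/E(p)$ lies between $1$ and $1/m$. So (4.2) applies, with a uniform margin by compactness. Moreover $g'=S'((0,0,1)+O(\varepsilon))$ and $SS'<0$. Hence the step is admissible.

Next, $1-\tau\rho'=(m+1)b+O(\varepsilon)$ and $\|g'\|^2=(1+O(\varepsilon))b^2/\nu^2$, which gives $\lambda$. The rest of (4.6) and (4.7) follow from

$$\nu'=\nu+\lambda S'(1+O(\varepsilon))=-(m+O(\varepsilon))\nu,$$

$$p'=\tilde p+\lambda\nabla F(x')^Tg'=\tilde p+\lambda w^6\big(\gamma^2+O_\varepsilon(w)\big).$$

Identity (2.4) gives the second part of (4.8). Finally, $v$ changes by $aU(\mathbf t+O_\varepsilon(w))$, and the planar part of $-u$ changes by $-\lambda w^3(\gamma\mathbf n+O_\varepsilon(w))$. These give the last two assertions. □

We call this the *short step with multiplier $m$*. It reverses the sign of $\nu$ and keeps $u^T\mathbf t<0$. It also preserves the condition on $e$, since $mb/E(p)$ lies between $1$ and $m$. A bounded number of short steps changes $p$, $T$ and $\phi$ by $O(\varepsilon)$. Thus, when $p$ and $T$ are away from the ends of their ranges, $M$ steps with equal multipliers move $|y|$ between any two values in $[2/K,K/2]$, with error $O(\varepsilon)$.

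Suppose that a step along $-u$ arrives at a point $x$ near $A$, and compute the quantities above with this incoming $u$. We call the arrival a *landing* if $u^T\mathbf t<0$ and

$$\phi=\pm\tfrac\pi2+O(\varepsilon),\quad T=1+O(\varepsilon),\quad \nabla F^Tu=\tfrac12+O(\varepsilon),\quad S\nu=-\tfrac12,\quad \tfrac13\le|y|\le1.\tag{4.9}$$

**Lemma 4.2.** *After a landing, finitely many short steps lead to $T\ge16$. They can be continued for two further revolutions of the foot point, through regular states with*

$$T=16+O(\varepsilon),\qquad p=P+O(\varepsilon),\qquad |y|=Y+O(\varepsilon).$$

*Proof.* At the landing $\rho=O(\varepsilon)$ and $\lambda=(1+O(\varepsilon))/S^2$. As in Lemma 4.1, the update of $u$ multiplies $\nu$ by $-1+O(\varepsilon)$. It gives a regular state with $T=1+O(\varepsilon)$ and $p,e=\frac12+O(\varepsilon)$. Use $M$ short steps to bring $|y|$ to $Y+O(\varepsilon)$, and then one step with $m=1$. From then on use the rule

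$$m=\frac Y{|y|}\exp(-D),\qquad D=p-P(\phi).$$

Initially $D$, $m-1$ and $e-E(p)$ are $O(\varepsilon)$.

Suppose that Lemma 4.1 has applied to all steps so far. One step changes $Y$ and $D$ by $O(\varepsilon)$, so (4.6) gives $|y'|=Y'\exp(-D')+O(\varepsilon)$. The next multiplier is therefore $1+O(\varepsilon)$, and $b,e=E(p)+O(\varepsilon)$ at every step. These errors come from the last two steps only and do not accumulate. Since $P'-P=O(\varepsilon^2w)$, formula (4.7) becomes

$$D'=D-4\varepsilon^2\gamma^2\chi^{1/2}T\sinh 2D+O(\varepsilon^3).$$

Hence $|D'|\le(1-c_1\varepsilon^2)|D|+O(\varepsilon^3)$, with $c_1>0$ independent of $\varepsilon$, and $D$ remains $O(\varepsilon)$. By induction, the states stay regular and $|\log m|\le\delta$ for as long as $\frac12\le T\le17$.

In these states

$$\frac{\lambda/U^2}{a/h}=\frac{y^4}{E(p)^2T^2}+O(\varepsilon)=\chi+O(\varepsilon).$$

Combining this with (4.8) and the formula for $\Delta s$, we obtain

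$$T'-T=w\,\Delta s\,\big(P(\chi-1)+O(\varepsilon)\big),\qquad \log(h/h')=O(w\,\Delta s).$$

During one revolution, $T$ and $\log h$ therefore vary by $O(w)$. The net change of $T$ is a Riemann sum, equal to $w(I+O(\varepsilon))$, which is at least $wI/2$ by (4.1). In particular, $T$ stays above $\frac12$.

If $T$ never reached $16$, the values of $w$ at successive revolutions would be summable. Then $\log h$ would be bounded below, so $w$ would be bounded away from zero, a contradiction. Two further revolutions change $T$ by only $O(w)$. □

For the next lemma we use the Poincaré–Miranda theorem [11]. It states that a continuous map $G:[-1,1]^2\to\mathbb R^2$ has a zero if, for $i=1,2$, the component $G_i(\omega_1,\omega_2)$ is positive on one of the sides $\omega_i=\pm1$ and negative on the other.

**Lemma 4.3.** *After a landing at $A$, finitely many admissible steps lead to a landing at $\hat A$. All but the last two are short steps. If the short steps end at level $h=w^4$, the next iterate is within $O_\varepsilon(w)$ of $B$, and the landing is at level $(\frac1{16}+O(\varepsilon))h$.*

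*Proof.* When the heading is close to $(1,0)$, define $\zeta_1,\zeta_2$ by requiring $-u$ to be a positive multiple of $(1,w\zeta_1,\varepsilon w\zeta_2)$. Let $\zeta^*$ solve the nonsingular linear system

$$1+2\zeta_1+2\varepsilon\zeta_2=0,\qquad (1+3\zeta_1)\sin\varepsilon+3\varepsilon\zeta_2\cos\varepsilon=0.\tag{4.10}$$

Then $\zeta^*=(-\frac12,\frac16)+O(\varepsilon)$. In a regular state with $|\zeta_1|\le1$, (4.5) gives

$$x=(0,w,0)+O_\varepsilon(w^2),\qquad \zeta_2=-y/T+O(\varepsilon).$$

By Lemma 4.1, a short step from such a state lowers $\zeta_1$ by at most $C_0\varepsilon^2$, where $C_0$ depends only on the parameters already fixed. Let $Y_0$ be the value of $Y$ at $p=\frac12$, $T=16$, $\phi=\frac\pi2$. Fix an even integer $N$ with

$$\tfrac34NY_0^2>(2M+2)C_0+2.$$

*Aiming.* During the last two revolutions in Lemma 4.2, $\zeta_1$ decreases through $[-1,1]$ while $\nu$ alternates in sign. Stop at a state with

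$$\nu<0,\qquad |\zeta_1-\zeta_1^*-NY_0^2\varepsilon^2|\le2C_0\varepsilon^2.$$

There $p=\frac12+O(\varepsilon)$ and $|y|=Y_0+O(\varepsilon)$. For $(\omega_1,\omega_2)\in[-1,1]^2$, take in turn

- $M$ short steps with $m^M=2^{\omega_1}$;
- $N$ short steps with $m=1$;
- $M$ short steps with $m^M=8\cdot2^{\omega_2-\omega_1}/(3Y_0)$.

By the choice of $K$ and $M$, all these states are regular and $|\log m|\le\delta$. Each of the $N$ middle steps lowers $\zeta_1$ by $\varepsilon^2(4^{\omega_1}Y_0^2+O(\varepsilon))$, because there $(\gamma,b,T)=(4,\frac12,16)+O(\varepsilon)$. The final state depends continuously on $(\omega_1,\omega_2)$. It has $\nu<0$ and

$$\zeta_1-\zeta_1^*=\varepsilon^2\big(NY_0^2(1-4^{\omega_1})+\vartheta\big),\qquad \zeta_2=\tfrac16\,2^{\omega_2}+O(\varepsilon),\tag{4.11}$$

where $|\vartheta|\le(2M+2)C_0+1$. From now on $h,w,U,\zeta$ refer to this state.

*Two trial steps.* For bounded $v_1$, the search line is

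$$v_2=w(1+\zeta_1v_1)+O_\varepsilon(w^2),\qquad \xi=\varepsilon w\zeta_2v_1+O_\varepsilon(w^2).$$

By (4.3), $f$ has a unique minimizer $x_B$ on this line near $B$. It satisfies $x_B=B+O_\varepsilon(w)$, $\nabla f(x_B)=(0,1,1)+O_\varepsilon(w)$ and

$$f(x_B)=w(1+2\zeta_1+2\varepsilon\zeta_2)+O_\varepsilon(w^2).\tag{4.12}$$

Step to $x_B$. There $\rho=0$ and $q=1$. The update changes $u$ by $O(1)$, so it turns the line by only $O(w^4)$.

Now use the coordinates $(\hat v_1,\hat v_2,\hat\xi)=\Sigma x$, and let $\hat F$ and $\hat\nu$ be the corresponding versions of $F$ and $\nu$. On the part $|\hat v_1|\le w$ of the new line,

$$\hat v_2=-w\big(\tfrac12+O(\varepsilon)\big),\qquad \hat\xi=-w\big((1+3\zeta_1)\sin\varepsilon+3\varepsilon\zeta_2\cos\varepsilon\big)+O_\varepsilon(w^2),\tag{4.13}$$

$$\hat\nu=\varepsilon wU\big(\zeta_1+\zeta_2+O(\varepsilon)\big)\le-\varepsilon wU/7.$$

On this part, the second derivative of $\hat F$ with respect to arc length is at least $w^2/(2\ell^2)$. The first derivative at $\hat v_1=0$ is $O_\varepsilon(w^4)$. Hence it contains a unique point $\hat x$ with $\nabla\hat F(\hat x)^Tu=\frac12$, and there $\hat v_1=O_\varepsilon(w^2)$. Step to $\hat x$. By the implicit function theorem, $x_B$ and $\hat x$ depend continuously on $(\omega_1,\omega_2)$.

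*Choice of $(\omega_1,\omega_2)$.* We impose the two equations

$$f(x_B)=h/2,\qquad \hat\xi(\hat x)=-\varepsilon^4/(2\hat\nu).\tag{4.14}$$

Their right sides are $O(w^3)$. By (4.12) and (4.13), after division by $w$ they are the system (4.10) with continuous perturbations of size $O_\varepsilon(w)$. Inverting the matrix of that system, we write them as $G=0$, where

$$G=\zeta-\zeta^*+O_\varepsilon(w).$$

By (4.11) and the choice of $N$, $G_1$ is positive for $\omega_1=-1$ and negative for $\omega_1=1$. Likewise $G_2$ is negative for $\omega_2=-1$ and positive for $\omega_2=1$. The Poincaré–Miranda theorem gives a solution of (4.14), which we fix.

For this solution $\zeta=(-\frac12,\frac16)+O(\varepsilon)$ and $f(\hat x)=(\frac1{16}+O(\varepsilon))h$. In the coordinates at $\hat A$, the arrival is clockwise and has

$$\phi=-\tfrac\pi2+O(\varepsilon),\qquad T=1+O(\varepsilon),\qquad S\nu=-\tfrac12,\qquad |y|=\tfrac23+O(\varepsilon).$$

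Thus it is a landing.

*Admissibility.* Both long steps end with $\rho=0$. Both have $0<q\le2$ and $0<a\le3/U\le h/5$, so $\mu aq\le h/10$. Each lowers $f$ by at least $2h/5$. Since $\nu<0$, the gradient at the departure point has direction $(0,0,-1)+O(\varepsilon)$. Since $\hat\xi(\hat x)>0$, the gradient at $\hat x$ also has direction $(0,0,-1)+O(\varepsilon)$ in the original coordinates. Both gradients have negative inner product with $\nabla f(x_B)$. Hence both steps are admissible. □

**Theorem 4.4.** *Let $0<\mu<\sigma<1$ and $8\mu<1+\sigma$. Consider either of the following groups of methods:*

*(a) the FR, TS and GN methods;*

*(b) the DY and HS-DY methods and Algorithm 2.1.*

*There are a polynomial $f$ of degree $26$ on $\mathbb R^3$ with bounded level sets and an infinite sequence $\{x_k\}$ that is a run of every method in the group, with $d_0=-g_0$, descent directions and standard Wolfe steps. The sequence has exactly four cluster points. Two are minimizers with quartic growth, the other two are nonstationary, and*

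$$\liminf_{k\to\infty}\|g_k\|=0,\qquad \limsup_{k\to\infty}\|g_k\|=\sqrt2.$$

*The steps satisfy the strong Wolfe conditions if $\sigma>\frac13$ in case (a), and if $\sigma>\frac35$ in case (b).*

*Proof.* Take $\tau=0$ in case (a) and $\tau=1$ in case (b). We first arrange that the initial step is a landing. For small $w$, put

$$x_1=(0,w,\varepsilon^3w^3),\qquad u_0=\big(-w^{-4},\ t,\ -\tfrac12\varepsilon w^{-3}\big),\qquad x_0=x_1+w^4u_0,$$

where $t$ is determined by $\nabla H(x_1)^Tu_0=-\varepsilon$. Since $\nabla H(x_1)=(0,4w^3,w^3/\varepsilon)+O_\varepsilon(w^4)$, we have $t=O_\varepsilon(w^{-3})$ and $x_0=(-1,0,0)+O_\varepsilon(w)$.

Choose the affine function $\Lambda$ so that $f(x_0)=1$ and $\nabla f(x_0)=u_0/\|u_0\|^2$. The product in (4.4) is bounded away from zero near $(-1,0,0)$, so the coefficients of $\Lambda$ stay bounded as $w\to0$. We can therefore fix $w$ small enough for all the preceding estimates. This fixes $f$.

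Now $u_0=g_0/\|g_0\|^2$ and $q_0=1$. Since $\nabla f(x_1)-\nabla H(x_1)=O_\varepsilon(w^5)$, we have $\rho_1=-\varepsilon+O_\varepsilon(w)<0$. In particular $g_1^Tg_0<0$. The decrease of $f$ is close to $1$, so the step $a_0=w^4$ is admissible. It satisfies (4.9) with $\phi=\frac\pi2$ and $|y|=\frac12+O(\varepsilon)$.

Apply Lemma 4.3 alternately at $A$ and $\hat A$. Each new landing satisfies (4.9) with the same constants, because it is determined by (4.14) at a departure value $T=16+O(w)$. We obtain an infinite sequence of admissible steps, and Lemma 2.2 makes it a run of the stated methods.

Each passage between the minimizers divides $f$ by more than $2$, so $f(x_k)\downarrow0$. Every $x_k$ with $k\ge1$ lies within $O_\varepsilon(f(x_k)^{1/4})$ of one of $A,B,\hat A,\hat B$, and each of these occurs infinitely often. They are therefore exactly the cluster points. The gradient vanishes at $A$ and $\hat A$, and has norm $\sqrt2$ at $B$ and $\hat B$. □

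Adding the squares of further variables gives an example in every dimension $n\ge3$.

## 5. CONCLUSION

The lower limit in the convergence theorems of [2, 5, 6, 8, 10] cannot be replaced by a limit under their hypotheses, even if $f$ is a polynomial with bounded level sets. For [2, 8] this follows from Theorem 4.4(a) with $\frac13<\sigma<\frac12$. The example satisfies Assumptions (i) and (ii). Within that class, Theorems 3.3 and 4.4 show that $8\mu=1+\sigma$ is the boundary for convergence of all runs of Algorithm 2.1.

The steps in the example are deliberately selected among those that the Wolfe conditions allow, and we do not claim that a particular line search code produces them. We have not settled the case $8\mu=1+\sigma$, the strong Wolfe conditions for smaller $\sigma$, or exact line searches. Nor have we determined whether Assumption (ii) can be dropped from Theorem 3.3 when $f$ is analytic.
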